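# The Sample Complexity of Nonlinear TD Learning under Polynomial Mixing: An Exact Quasi-Polynomial Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference (TD) learning is usually run with a large nonlinear model on one correlated trajectory. We determine how long that trajectory must be when covariances decay polynomially, the updates are bounded and $\kappa$-Hölder in the parameter, and the mean update contracts toward the TD fixed point by a factor $q$. For every $\kappa\in(0,1)$, the number of transitions needed for accuracy $\varepsilon$, uniformly in the number of parameters, is

$$
\exp\left((1+o(1))\,\frac{1-\kappa}{\kappa}\cdot\frac{\log^2(1/\varepsilon)}{\log(1/q)}\right).
$$

Nested averaging of TD(0) steps attains this bound for every mixing exponent. No algorithm based on values and gradients at visited states does better, even for a random walk on a finite expander. We prove a corresponding formula for every modulus of continuity, and find that the complexity is polynomial exactly when the modulus is Lipschitz. With $d$ parameters and summable covariances, the logarithm of the Hölder complexity has order $\log(1/\varepsilon)+\min\{\log d,\log^2(1/\varepsilon)\}$.

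## 1 Introduction

TD learning [1] estimates the value function of a policy from the transitions that the policy generates. Given a model $f_\theta$ with $\theta\in\mathbb R^d$, and a transition $x=(s,s')$, TD(0) moves the parameter in the direction $-F(\theta,x)$, where

$$
F(\theta,x)=-\big(r(s,s')+\gamma f_\theta(s')-f_\theta(s)\big)\nabla_\theta f_\theta(s).
$$

With independent data and a stable fixed point $\theta^*$, accuracy $\varepsilon$ costs $O(\varepsilon^{-2})$ samples, however large $d$ is. This extends to Markov chains that mix quickly in total variation. On large state spaces, however, correlations can vanish long before the law of the state approaches equilibrium.

Sridhar and Johansen [2] proposed a theory based on polynomial decay of covariances and on bounded, Hölder continuous updates. They state a polynomial rate in which neither the dimension nor the size of the state space appears. What is the best guarantee of this kind that any algorithm can have?

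We answer this question under a stability assumption, without which nonlinear TD can diverge [3]. If the updates have modulus of continuity $\omega$, the logarithm of the sample complexity is governed by

$$
I(\varepsilon)=\frac{2}{\log(1/q)}\int_\varepsilon^1\log\Lambda(r)\,\frac{dr}{r},
\qquad \Lambda(r)=\frac{r}{\omega^{-1}(r)}. \tag{1}
$$

Theorem 8.2 gives the matching bounds. They rule out every dimension-free polynomial rate for Hölder exponents below one, and they show that the mixing exponent has no effect on the leading term.

The formula has a simple reading. Covariance decay controls the update at a deterministic parameter, whereas an iterate is random. An update can be trusted to accuracy $r$ only if the iterate fluctuates by less than $\omega^{-1}(r)$. Reducing fluctuations from $r$ to $\omega^{-1}(r)$ takes $\Lambda(r)^2$ repetitions of all the preceding work. These costs multiply over the scales $r=q,q^2,\dots,\varepsilon$. Our lower bound shows that this product cannot be avoided.

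**Notations.** Vector norms are Euclidean, and $\operatorname{Var}(X)=\mathbb E\|X-\mathbb EX\|^2$. We write $\Pi_P$ for projection onto a closed convex set $P$, and $[u]_a^b$ for $u$ clipped to $[a,b]$. The discount factor is $\gamma$ and the Hölder exponent is $\kappa$. Constants $C$ may change between occurrences. They never depend on $d$ or $\varepsilon$, and they depend on $\omega$ only in Corollary 8.3.

## 2 Related Work

Sridhar and Johansen [2] introduced the setting, and asked about slower mixing and about alternatives to Hölder continuity. Our main theorem covers every polynomial mixing exponent and every concave modulus. We use none of their results.

Samsonov et al. [4] and Lee and Orabona [5] prove high-probability bounds for unprojected linear TD(0). Their Markovian bounds depend on a total-variation mixing time.

Beznosikov et al. [6] treat strongly convex and strongly monotone problems with Markovian noise. Sarkar et al. [7] treat Polyak–Łojasiewicz objectives under a general total-variation mixing profile. Even [8] proves lower bounds in terms of hitting times. These quantities are not controlled by covariance decay.

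Several of our techniques have precedents. Nested averaging resembles sparse sampling [9]. Hiding a chain of directions by a random rotation is standard in oracle complexity [10, 11]. The principle that an accurate estimate must correlate with its sample underlies fingerprinting arguments in privacy [12]. Grothendieck's theorem [13] has been used for vector covariance inequalities [14], and to obtain spectral expansion after deleting a small set [15]. The main new ingredient is a potential that multiplies the fingerprint at each scale without disclosing it through its gradient.

**Comparison Summary.** In the third column of results, error means the square root of the objective gap.

| | [4] | [6] | [7] | This paper |
|---|---|---|---|---|
| Problem | Linear TD | Strongly convex or monotone | PL objective | Nonlinear TD, Hölder updates |
| Mixing condition | Total variation | Total variation | Total variation | Covariance decay |
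| Samples for error $\varepsilon$ | $\tilde O(\varepsilon^{-2})$ | $\tilde O(\varepsilon^{-2})$ | $\tilde O(\varepsilon^{-2})$ | $\exp(\Theta(\log^2(1/\varepsilon)))$ |

**Covariance Decay vs. Total-Variation Mixing.** Lemma 4.3 of [2] passes from covariance decay and a drift condition to convergence in total variation. The constant in such a statement cannot be bounded by the constants in its hypotheses. On a bounded-degree expander with vertex set $V$, covariances decay geometrically and a constant Lyapunov function satisfies the drift condition. Yet total-variation mixing takes order $\log|V|$ steps.

## 3 Problem Setup

### 3.1 Markov Reward Process

A fixed policy induces a stationary Markov chain $(s_t)$ on a standard Borel space, with marginal law $\mu$. Rewards $r(s_t,s_{t+1})$ are bounded, and $\gamma\in[0,1)$ is arbitrary. Put $x_t=(s_t,s_{t+1})$ and $\bar F(\theta)=\mathbb E F(\theta,x_0)$.

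### 3.2 TD(0) with General Function Approximation

A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$ with $\omega(1)\ge1$. The function $\Lambda$ in (1) is then nonincreasing, and $\Lambda\ge1$ on $(0,1]$.

**Assumption 3.1 (Bounded, Continuous Updates).** For all $\theta,\theta'$ and $x$,
$$
\|F(\theta,x)\|\le G,\qquad \|F(\theta,x)-F(\theta',x)\|\le\omega(\|\theta-\theta'\|).
$$

The Hölder case is $\omega(t)=Lt^\kappa$.

### 3.3 Algorithms and Sample Complexity

An algorithm knows $\omega$, the constants in the assumptions, and an initial point $\theta_0$. It observes $n\ge1$ transitions and their rewards. It then makes adaptive, possibly randomized, *queries*. A query at $\theta$ returns $f_\theta(s_t)$ and $\nabla f_\theta(s_t)$ for all $0\le t\le n$. This model includes TD with arbitrary step sizes, projection, averaging, replay, momentum and target networks.

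Let $n^*(\varepsilon,d)$ be the least $n$ for which some algorithm, using at most $e^n$ queries, achieves
$$
\mathbb P(\|\hat\theta-\theta^*\|\le\varepsilon)\ge 3/4
$$
on every $d$-dimensional instance satisfying Assumptions 3.1, 4.1 and 4.2. The dimension-free complexity is $n^*(\varepsilon)=\sup_d n^*(\varepsilon,d)$.

## 4 Stability and Mixing Conditions

### 4.1 Polynomial Mixing

**Assumption 4.1 (Polynomial Mixing).** There are $\beta>0$ and $C_{\rm mix}>0$ such that, for all $k\ge1$,
$$
\alpha(k):=\sup_{|f|,|g|\le1}\big|\operatorname{Cov}(f(s_0),g(s_k))\big|\le C_{\rm mix}k^{-\beta}.
$$

For $\beta>1$ this is the mixing condition of [2], with normalized test functions.

### 4.2 Stability of the Fixed Point

**Assumption 4.2 (Stability).** There are $\theta^*$ and $q\in(0,1)$ such that $\|\theta_0-\theta^*\|\le1$ and
$$
\|\theta-\bar F(\theta)-\theta^*\|\le q\|\theta-\theta^*\|\qquad\text{whenever }\|\theta-\theta^*\|\le1 .
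$$

The unit step size is a normalization, because multiplying $f$ and $r$ by $\sqrt a$ multiplies $F$ by $a$. After such a rescaling, any strongly monotone Lipschitz mean field satisfies the contraction inequality.

## 5 Handling Data Dependencies

Covariance decay passes to vectors with no loss in the dimension.

**Lemma 5.1 (Vector Covariances).** For each $k\ge1$ there is a function $W\ge0$ with $\int W\,d\mu\le4\alpha(k)$ such that, for bounded $f,g$,
$$
|\operatorname{Cov}(f(s_0),g(s_k))|^2\le\int f^2W\,d\mu\int g^2W\,d\mu .
$$
Consequently, if the vectors $X$ and $X'$ are functions of $(s_t)_{t\le0}$ and $(s_t)_{t\ge k}$ respectively, with norms at most $R$, then
$$
|\mathbb E\langle X-\mathbb EX,X'-\mathbb EX'\rangle|\le4R^2\alpha(k).
$$

*Proof.* This is Grothendieck's factorization of the covariance form. See Appendix A.1. ∎

The next lemma is needed only for the bound that depends on $d$.

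**Lemma 5.2 (Forgetting a Finite Summary).** Suppose $\beta>1$. There are $k$ and $C$, depending only on $\beta$ and $C_{\rm mix}$, with the following property. If $m\ge1$ is an integer and $U$ is a function of $(s_t)_{t\le0}$ taking at most $e^m$ values, then
$$
\big\|\operatorname{Law}(U,s_{2km})-\operatorname{Law}(U)\otimes\mu\big\|_{\rm TV}\le C/m .
$$

*Proof.* Away from the set where $W$ is large, the chain leaves small sets exponentially fast. See Appendix A.2. ∎

## 6 Error Decomposition

### 6.1 Nested TD(0)

Fix a depth $K$, a gap $g$, a batch size $b$ and integers $M_0,\dots,M_{K-1}$. The algorithm reads the transitions $x_0,x_{g+1},x_{2(g+1)},\dots$ in order, once each. Set $\Theta_0=\theta_0$. To compute $\Theta_{j+1}$, repeat the following $M_j$ times and average the records.

1. Compute a new copy $\theta$ of $\Theta_j$ from the next unread transitions.
2. Let $\hat F$ be the average of $F(\cdot,x)$ over the next $b$ transitions, and record $\theta-\hat F(\theta)$.

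The output is $\Theta_K$. The algorithm stores $O(K)$ vectors and uses no projection.

### 6.2 Bias and Fluctuation

**Lemma 6.1 (One Level).** Let $\bar\theta_j=\mathbb E\Theta_j$, where $j<K$. Suppose $\|\bar\theta_j-\theta^*\|\le1$ and $\operatorname{Var}(\Theta_j)\le v^2$ with $v>0$. Then
$$
\|\bar\theta_{j+1}-\theta^*\|\le q\|\bar\theta_j-\theta^*\|+\omega(v),
$$
$$
\operatorname{Var}(\Theta_{j+1})\le\frac{\big(v+2\omega(v)+G\sqrt{1/b+4\alpha(g)}\big)^2}{M_j}+4K^2G^2\alpha(g).
$$

*Proof.* By stationarity, all records have the same law. Each equals
$$
\bar\theta_j-\bar F(\bar\theta_j)+(\theta-\bar\theta_j)-\big(\hat F(\theta)-\hat F(\bar\theta_j)\big)-\big(\hat F(\bar\theta_j)-\bar F(\bar\theta_j)\big).
$$
The first and third random terms have mean zero. The second has expected norm at most $\omega(v)$, by Jensen's inequality. Assumption 4.2 now gives the bias bound.

The three random terms have $L^2$ norms at most $v$, $2\omega(v)$ and $G\sqrt{1/b+4\alpha(g)}$. The second estimate uses $\omega(t)\le\omega(v)(1+t/v)$, and the third uses Lemma 5.1. Every record is within $KG$ of $\theta_0$, and different records use time intervals at least $g$ apart. Lemma 5.1 therefore bounds each cross term by $4K^2G^2\alpha(g)$. ∎

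## 7 TD(0): Upper Bounds for Nonlinear Function Approximation

**Theorem 7.1 (Dimension-Free Upper Bound).** Fix $\rho\in(q,1)$. For $\varepsilon\le1/2$, nested TD(0) achieves $\mathbb E\|\Theta_K-\theta^*\|^2\le\varepsilon^2/4$ from $n$ transitions, where
$$
\log n\le\frac{\log(1/q)}{\log(1/\rho)}\,I(\varepsilon/C)+C\log(1/\varepsilon).
$$

*Proof.* Let $K$ be least with $\rho^K\le\varepsilon/3$. Put $r_j=(\rho-q)\rho^j$ and $v_j=\omega^{-1}(r_j)\le r_j$. Choose
$$
M_j=\lceil50r_j^2/v_{j+1}^2\rceil,\qquad b=\lceil G^2/r_K^2\rceil,\qquad g=\big\lceil(8C_{\rm mix}K^2G^2/v_K^2)^{1/\beta}\big\rceil .
$$
We claim that $\|\bar\theta_j-\theta^*\|\le\rho^j$ and $\operatorname{Var}(\Theta_j)\le v_j^2$ for $j\le K$. Both hold at $j=0$. At the next level, Lemma 6.1 gives bias at most $q\rho^j+r_j=\rho^{j+1}$, and variance at most $25r_j^2/M_j+v_K^2/2\le v_{j+1}^2$. The final mean squared error is thus at most $2\rho^{2K}\le\varepsilon^2/4$.

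The trajectory has length at most $(g+1)Kb\prod_jM_j$. We have $M_j\le51\Lambda(r_{j+1})^2/\rho^2$ and $1/v_K=\Lambda(r_K)/r_K$. Hence
$$
\log n\le2\sum_{j=1}^{K+\lceil1/\beta\rceil}\log\Lambda(r_j)+C\log(1/\varepsilon).
$$
Since $\Lambda$ is nonincreasing, $\log(1/\rho)\log\Lambda(r_j)\le\int_{r_{j+1}}^{r_j}\log\Lambda(r)\,dr/r$. Summing proves the theorem. ∎

When the dimension is small, the usual rate is available.

**Theorem 7.2 (Finite-Dimensional Upper Bound).** If $\beta>1$ and $\varepsilon\le1/2$, then
$$
n^*(\varepsilon,d)\le C\big(\varepsilon^{-2}+d\log^2(1/\varepsilon)\big).
$$

*Proof.* Round each iterate to a finite net and wait until the chain forgets it. See Appendix A.3. ∎

## 8 TD(0): Lower Bounds and the Exact Complexity

Let $C_0$ be the absolute constant defined in Step 1 of Appendix A.4. In this section we assume $G\ge C_0$ and $\omega(1)\ge C_0$.

### 8.1 A Lower Bound for All Algorithms

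**Theorem 8.1 (Lower Bound).** Fix $\rho\in(0,q)$. There is $C=C(\rho,q,\beta,C_{\rm mix})$ with the following property. Suppose $Q\ge1$,
$$
2(n+1)<\prod_{i\ge1:\ \rho^i\ge C\varepsilon}\left(\frac{\Lambda(\rho^i)}{C}\right)^2,
\qquad
d\ge C\left(\frac{n}{\omega^{-1}(\varepsilon)}\right)^{10}\log(2Q). \tag{2}
$$
Then, for every algorithm using $n$ transitions and $Q$ queries, there is an instance satisfying Assumptions 3.1, 4.1 and 4.2 on which
$$
\mathbb P(\|\hat\theta-\theta^*\|>\varepsilon)\ge0.98 .
$$
Its chain is finite and reversible, with an absolute spectral gap bounded below independently of $n$, $d$ and $\varepsilon$.

*Proof.* The target has one component at each scale. Each visited state supplies one noisy copy of each component, and the noise-to-signal ratio is multiplied by about $\Lambda$ from one scale to the next. Queries reveal nothing beyond these copies. The full proof is in Appendix A.4. ∎

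### 8.2 The Exact Complexity

**Theorem 8.2 (Main Theorem).** For every $\vartheta\in(0,1)$ there is $C=C(\vartheta,q,\beta,C_{\rm mix},G)$ such that, for every modulus with $\omega(1)\ge C_0$ and every $\varepsilon\le1/C$,
$$
(1-\vartheta)I(C\varepsilon)-C\log\frac1\varepsilon\ \le\ \log n^*(\varepsilon)\ \le\ (1+\vartheta)I(\varepsilon/C)+C\log\frac1\varepsilon .
$$

*Proof.* For the upper bound, use Theorem 7.1 with $\rho$ close to $q$, and Markov's inequality. For the lower bound, use Theorem 8.1 with $\rho$ close to $q$, $Q=e^n$ and $d$ large. The product in (2) has $O(\log(1/\varepsilon))$ factors, and monotonicity gives
$$
\log(1/\rho)\log\Lambda(\rho^i)\ge\int_{\rho^i}^{\rho^{i-1}}\log\Lambda(r)\,\frac{dr}r .
$$
Summing over $i$ completes the proof. ∎

**Corollary 8.3.**

1. If $\omega(t)=Lt^\kappa$ with $0<\kappa<1$, then, as $\varepsilon\to0$,
$$
\log n^*(\varepsilon)\sim\frac{1-\kappa}{\kappa}\cdot\frac{\log^2(1/\varepsilon)}{\log(1/q)} .
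$$
2. The complexity $n^*(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$ if and only if $\sup_{t>0}\omega(t)/t<\infty$.
3. If $\omega(t)=Lt$, the lower and upper limits of $\log n^*(\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$ are both asymptotic to $2\log L/\log(1/q)$ as $L\to\infty$.
4. In case 1 with $\beta>1$, uniformly over $d\ge1$ and small $\varepsilon$,
$$
\log n^*(\varepsilon,d)\asymp\log(1/\varepsilon)+\min\{\log d,\ \log^2(1/\varepsilon)\}.
$$

*Proof.* For $\omega(t)=Lt^\kappa$ we have $\log\Lambda(r)=\frac{1-\kappa}{\kappa}\log\frac1r+\frac1\kappa\log L$. This gives parts 1 and 3, since the constant in Theorem 8.2 is independent of $\omega$. The ratio $I(\varepsilon)/\log(1/\varepsilon)$ is bounded if $\Lambda$ is bounded and tends to infinity otherwise. This gives part 2.

The upper bound in part 4 combines Theorems 7.1 and 7.2. Theorem 8.1 with $Q=e^n$ gives
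$$
n^*(\varepsilon,d)\ge C^{-1}\min\big\{e^{\log^2(1/\varepsilon)/C},\ (d\varepsilon^{10/\kappa})^{1/11}\big\}.
$$
We also have $n^*(\varepsilon,d)\ge\varepsilon^{-2}/C$. To see this, apply Step 1 of Appendix A.4 to independent signs $v_t$ of mean $\pm2\varepsilon$, with $h_v(\theta)$ equal to $v$ times the first coordinate of $\theta$. Estimating $\theta^*$ then decides the sign of the bias of a coin. The two lower bounds together give part 4. ∎

## 9 Conclusion and Discussion

Under covariance decay, the dimension-free cost of nonlinear TD learning is determined to leading order by the continuity of the updates and the contraction factor. For Hölder updates it is quasi-polynomial, and slow polynomial decay is no worse than a spectral gap. Even for Lipschitz updates, the rate $\varepsilon^{-2}$ fails once the Lipschitz constant is large.

These are worst-case statements in the query model of Section 3.3. The hard models are purpose-built and misspecified. In a fixed dimension with $\beta>1$, the rate $\varepsilon^{-2}$ eventually returns, by Theorem 7.2.

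The following questions remain open:

1. What is the exact power of $d$ at the transition in Corollary 8.3(4)?
2. Does the lower bound persist when the learner receives the entire function $\theta\mapsto f_\theta(s_t)$?
3. Which network architectures rule out the multiplication of costs across scales?

## Appendix A: Proofs

### A.1 Proof of Lemma 5.1: Vector Covariances

**1) Factorization.** Grothendieck's theorem [13, Theorem 2.1] states that a bilinear form of norm $a$ on $C(\Omega)\times C(\Omega)$ is bounded by $2a\,\varphi_1(f^2)^{1/2}\varphi_2(g^2)^{1/2}$ for some probability measures $\varphi_1,\varphi_2$ on the compact space $\Omega$. The algebra $L^\infty(\mu)$ is of the form $C(\Omega)$. So there is a positive functional $\varphi=2\alpha(k)(\varphi_1+\varphi_2)$ on it, of mass $4\alpha(k)$, with
$$
|\operatorname{Cov}(f(s_0),g(s_k))|^2\le\varphi(f^2)\varphi(g^2).
$$

**2) Removing the singular part.** By the Yosida–Hewitt decomposition [16], $\varphi=W\mu+\varphi_s$, where both parts are positive and $\varphi_s$ vanishes on sets $A_i$ with $\mu(A_i)\to1$. Apply the inequality to $f1_{A_i}$ and $g1_{A_i}$, and let $i\to\infty$.

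**3) Vectors.** By the Markov property we may replace $X$ and $X'$ by their conditional expectations given $s_0$ and $s_k$. Apply the scalar bound to each coordinate and sum using Cauchy–Schwarz. ∎

### A.2 Proof of Lemma 5.2: Forgetting a Finite Summary

**1) Clean steps.** Choose $k$ with $C_{\rm mix}k^{-\beta}\le2^{-12}$, and let $Z=\{W>1/128\}$. Then $\mu(Z)\le1/8$. Call step $i\in\{1,\dots,m\}$ *clean* if $s_{(i-1)k},s_{ik}\notin Z$. Let $\mathcal E$ be the event that fewer than $m/2$ steps are clean. Each step is clean with probability at least $3/4$, and the covariances are summable. Chebyshev's inequality gives $\mathbb P(\mathcal E)\le C/m$.

**2) Escape from small sets.** Let $S_0,\dots,S_m$ have measure at most $1/128$. For $f$ and $g$ supported on $S_{i-1}\setminus Z$ and $S_i\setminus Z$, Lemma 5.1 gives
$$
|\mathbb E f(s_0)g(s_k)|\le|\mu(f)\mu(g)|+\tfrac1{128}\|f\|_2\|g\|_2\le\tfrac1{64}\|f\|_2\|g\|_2 .
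$$
The unrestricted transition operator has norm one. A union bound over the set of clean steps therefore gives
$$
\mathbb P(\mathcal E^c,\ s_{ik}\in S_i\text{ for all }i)\le2^m64^{-m/2}=4^{-m}.
$$

**3) Truncating the density.** Fix a value $u$, with probability $\pi_u>0$. Let $\phi_i$ be the $\mu$-density of $\mathbb P(U=u,\ s_{ik}\in\cdot)$, and put $S_i=\{\phi_i>128\pi_u\}$. The operator $\mathcal P$ that advances densities by $k$ steps is positive and fixes constants. Hence
$$
(\phi_i-128\pi_u)_+\le1_{S_i}\,\mathcal P(\phi_{i-1}-128\pi_u)_+ .
$$
Iterating and using Step 2,
$$
\int(\phi_m-128\pi_u)_+\,d\mu\le\mathbb P(U=u,\ s_{ik}\in S_i\text{ for all }i)\le\mathbb P(U=u,\mathcal E)+4^{-m}.
$$

**4) Conclusion.** The sum of these excess masses over $u$ is at most $C/m+(e/4)^m$. The remaining density $\min(\phi_m,128\pi_u)$ is bounded by $128\pi_u$. After $km$ more steps it is within $128\pi_u\alpha(km)$ of a constant in $L^1(\mu)$. Summing over $u$ proves the lemma. ∎

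### A.3 Proof of Theorem 7.2: Finite-Dimensional Upper Bound

**1) Algorithm.** Put $\rho=(1+q)/2$ and $r_j=(\rho-q)\rho^j$. Let $K$ be least with $\rho^K\le\varepsilon$. In epoch $j<K$, let $\hat F$ be the average of $F$ over $b_j=\lceil C(K-j)^2/r_j^2\rceil$ consecutive transitions. Let $\theta_{j+1}$ be the point nearest to $\theta_j-\hat F(\theta_j)$ in a fixed $(r_j/2)$-net of the ball of radius $2$ about $\theta_0$. Then wait $2km$ steps, where $m=\lceil Cd\log(1/\varepsilon)\rceil$. The nets can be chosen with at most $e^m$ points.

**2) Accuracy.** By Lemma 5.2, with $C$ large, $\theta_j$ and the first state of epoch $j$ are within $1/(10K)$ of independence in total variation. Under independence, Lemma 5.1 and Chebyshev's inequality give
$$
\mathbb P\big(\|\hat F(\theta_j)-\bar F(\theta_j)\|>r_j/2\big)\le\frac1{20(K-j)^2}.
$$
With probability at least $3/4$, none of these events occurs. Induction then gives $\|\theta_j-\theta^*\|\le\rho^j$ for all $j\le K$.

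**3) Length.** The algorithm uses $\sum_jb_j+2kmK\le C(\varepsilon^{-2}+d\log^2(1/\varepsilon))$ transitions. ∎

### A.4 Proof of Theorem 8.1: Lower Bound

**1) From potentials to TD instances.** Let $(v_t)$ be a finite stationary chain. For each state $v$, let $h_v:\mathbb R^d\to\mathbb R$ satisfy $h_v(0)=0$ and $\|\nabla h_v\|\le1$, and let $\nabla h_v$ have modulus of continuity $\omega_0$. Fix a smooth cutoff $\psi$ with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Set
$$
\ell_v(\theta)=\psi(\|\theta\|)\big(\tfrac12\|\theta\|^2-h_v(\theta)\big)\in[-\tfrac12,\tfrac{15}2].
$$
Take $s_t=(v_t,\iota_t)$, where the $\iota_t$ are independent uniform signs. Take zero rewards, the initial point $0$, and $f_\theta(v,\iota)=\iota\sqrt{2+2\ell_v(\theta)}$. Then
$$
F=\left(1-\gamma\iota\iota'\sqrt{\frac{1+\ell_{v'}}{1+\ell_v}}\right)\nabla\ell_v .
$$
The factor in parentheses is bounded and Lipschitz, with absolute constants. So there is an absolute $C_0\ge1$ such that $\|F\|\le C_0$ and $F$ has modulus at most $\frac{C_0}2(\min(t,1)+\omega_0(t))$. Concavity gives $\omega(t)\ge C_0\min(t,1)$. Thus Assumption 3.1 holds whenever $\omega_0\le\omega/C_0$. Averaging over the signs gives
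$$
\theta-\bar F(\theta)=\mathbb E\nabla h_{v_0}(\theta)\qquad(\|\theta\|\le2). \tag{3}
$$

**2) Scales.** Put $N=n+1$ and $A=14C_0/(1-\rho)$. Fix $c\in(0,1/2]$ with
$$
\frac{\rho+c}{1-c}+c\le q,
$$
and take $C\ge3A/c^2$ in (2). Let $i_0\ge1$ be the first index with $\Lambda(\rho^{i_0})\ge3A/c^2$. It exists because the product in (2) exceeds one. Define $a_j=\rho^{i_0+j-2}/A$ for $j\ge1$. Put $\sigma_1=1$ and, for $j\ge2$,
$$
\tau_j=\omega^{-1}(Aa_j),\qquad \lambda_j=\frac{ca_j}{3\tau_j}=\frac{c}{3A}\Lambda(Aa_j)\ge\frac1c,\qquad\sigma_j=\lambda_j\sigma_{j-1}.
$$
Let $K$ be the first index with $\sigma_K^2>2N$. The factors in (2) with $i<i_0$ are below one, and the factor with $i=i_0+j-2$ is at most $\lambda_j^2$. Hence $Aa_K\ge C\varepsilon$. Writing $\tau=\tau_K$, we have, for $2\le j\le K$,
$$
a_K\ge3\varepsilon,\quad \omega^{-1}(\varepsilon)\le\tau\le a_K,\quad\lambda_j\le\frac1\tau,\quad\sigma_K^2\le\frac{2N}{\tau^2},\quad K\le N+1,\quad\sum_ia_i\le\frac1{14}.
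$$
Finally, set $\eta=1/(4N)$ and $\delta=(\tau/(20N))^4$.

**3) Chain and labels.** For even $\Delta\ge4$ and all sufficiently large sizes, there are $\Delta$-regular graphs whose nontrivial adjacency eigenvalues have absolute value at most $2\sqrt{\Delta-1}+1$ [17]. Fix $\Delta$ so large that
$$
\big((2\sqrt{\Delta-1}+1)/\Delta\big)^k\le C_{\rm mix}k^{-\beta}\qquad\text{for all }k\ge1 .
$$
Let $(v_t)$ be the stationary random walk on such a graph. Adding the independent signs preserves reversibility and the eigenvalue bound, so Assumption 4.1 holds. Choose the vertex set $V$ so that $100N$ divides $|V|$ and
$$
|V|\ge\frac{8K(\Delta+1)^n}{c\delta\tau},\qquad\log|V|=O(N/\tau).
$$
Write $B(v)$ for the graph ball of radius $n$ about $v$. It has at most $(\Delta+1)^n$ vertices.

Choose unit vectors $\xi_w\in\mathbb R^D$, for $w\in V$, with $|\langle\xi_w,\xi_{w'}\rangle|\le\delta$ whenever $w\ne w'$. Random unit vectors show that $D=O(\delta^{-2}\log|V|)$ suffices. Let $\mathcal H=\mathbb R\mathbf e\oplus\mathbb R^D$, where $\mathbf e$ is a unit vector orthogonal to $\mathbb R^D$, and put
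$$
Y_{j,w}=\mathbf e+\sigma_j\xi_w .
$$
By (2), $d\ge K(D+1)$. In the rest of this proof, $\theta_1,\dots,\theta_K\in\mathcal H$ denote blocks of $\theta\in\mathbb R^d$. Any remaining coordinates are unused. The target is
$$
\theta^*=(a_1\mathbf e,\dots,a_K\mathbf e,0).
$$

**4) The potential.** Define the polyhedra
$$
P_{j,v}=\big\{p\in\mathcal H:\ \langle p,\mathbf e\rangle\le\tfrac12,\quad\langle p,Y_{j,w}\rangle\le\tfrac12+\eta\ \text{ for all }w\in B(v)\big\},
$$
with support functions $H_{j,v}(z)=\sup_{p\in P_{j,v}}\langle p,z\rangle$. Let $S_j$ be the symmetric map on $\mathcal H$ that divides $\mathbf e$ by $\lambda_j$ and fixes $\mathbb R^D$. For $2\le j\le K$, put
$$
\Phi_{j,v}(x,x')=\max_{\substack{\|z\|\le2\lambda_j\\ \|z'\|\le1}}\Big\{\langle z,x\rangle+\langle z',x'\rangle-H_{j-1,v}(z)-H_{j,v}(z')-\tfrac12\|z\|^2-\tfrac12\|z'\|^2+\tfrac12\langle z',S_jz\rangle\Big\}.
$$
Since $\|S_j\|\le1$, the objective is $\frac12$-strongly concave. Therefore $\nabla\Phi_{j,v}$ is the unique maximizer $(z,z')$, and it is $2$-Lipschitz. The optimality conditions are
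$$
z=\operatorname{clip}_{2\lambda_j}\big[(\mathrm{Id}-\Pi_{P_{j-1,v}})(x+\tfrac12S_jz')\big],\qquad
z'=\operatorname{clip}_{1}\big[(\mathrm{Id}-\Pi_{P_{j,v}})(x'+\tfrac12S_jz)\big], \tag{4}
$$
where $\operatorname{clip}_R$ is projection onto the ball of radius $R$. Indeed, $\mathrm{Id}-\Pi_P$ is the proximal map of the support function of $P$. The subdifferential of a support function is constant along open rays, so the ball constraint only rescales the result.

Fix $V_0\subset V$ with $|V_0|=|V|/(100N)$, and let $\bar\xi$ be the average of all the $\xi_w$. Put
$$
\tilde Y_v=Y_{1,v}-100N\,1_{V_0}(v)\,\bar\xi .
$$
Its mean over $v$ is exactly $\mathbf e$. Since $\|\bar\xi\|^2\le2\delta$, we have $\|\tilde Y_v\|\le3$. Define
$$
h_v(\theta)=a_1\langle\theta_1,\tilde Y_v\rangle+\Gamma_v(\theta),\qquad
\Gamma_v(\theta)=\sum_{j=2}^Ka_j\tau_j\left[\Phi_{j,v}\Big(\frac{\theta_{j-1}}{\tau_j},\frac{\theta_j}{\tau_j}\Big)-\Phi_{j,v}\Big(\frac{\theta_{j-1}}{\tau_j},-\frac{\theta_j}{\tau_j}\Big)\right].
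$$

**5) Boundedness and continuity.** Let $(z_\pm,z'_\pm)$ be the two maximizers in summand $j$. The gradient of that summand, in blocks $j-1$ and $j$, is
$$
a_j(z_+-z_-,\ z'_++z'_-).
$$
The maps in (4) are nonexpansive, so $\|z_+-z_-\|\le1$. This gradient therefore has norm at most $3a_j$, and it is $(4a_j/\tau_j)$-Lipschitz. In particular $\|\nabla h_v\|\le3\sum_ja_j\le1$. Also $h_v(0)=0$.

Summands of equal parity use disjoint blocks. Any subcollection of summands thus has a gradient with Lipschitz constant at most $8\max a_j/\tau_j$, the maximum being over that subcollection. For $\nabla\Gamma_v$ this is at most $8/\tau$.

Consider two parameters at distance $t$. If $\tau_j\ge t$, concavity gives $a_j/\tau_j\le\omega(t)/(At)$. Together these summands change the gradient by at most $8\omega(t)/A$. If $\tau_j<t$, then $a_j<\omega(t)/A$. Together these summands change it by at most $6\omega(t)/(A(1-\rho))$. The total is at most $\omega(t)/C_0$, so Assumption 3.1 holds.

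**6) Stability.** Fix $\theta$ with $\|\theta-\theta^*\|\le1$, so that $\|\theta\|\le2$. Put $u_j=\langle\theta_j,\mathbf e\rangle$ and $\theta^\circ=(u_1\mathbf e,\dots,u_K\mathbf e,0)$. Call $v$ *quiet* if
$$
|\langle\theta_j,\xi_w\rangle|\le2\sqrt{2\delta}\qquad\text{for all }j\text{ and all }w\in B(v).
$$

*Most vertices are quiet.* If $k\ge1$ labels violate this inequality for a given $j$, then for suitable signs $2\delta k^2<\|\sum\pm\xi_w\|^2\le k+\delta k^2$. Hence $k<1/\delta$. The fraction of vertices that are not quiet is at most $K(\Delta+1)^n/(\delta|V|)\le c\tau/8$.

*The gradient at a quiet vertex.* Our choice of $\delta$ gives $2\sqrt{2\delta}\,\sigma_K/\tau\le\eta$. Suppose $z$ and $z'$ are multiples of $\mathbf e$. Projecting either argument in (4) onto the half-space $\langle p,\mathbf e\rangle\le\frac12$ then satisfies all the other constraints. So (4) is solved by $z_\pm=\zeta_\pm\mathbf e$ and $z'_\pm=\zeta'_\pm\mathbf e$, where the scalars solve the contractive system
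$$
\zeta_\pm=\Big[\frac{u_{j-1}}{\tau_j}-\frac12+\frac{\zeta'_\pm}{2\lambda_j}\Big]_0^{2\lambda_j},\qquad
\zeta'_\pm=\Big[\pm\frac{u_j}{\tau_j}-\frac12+\frac{\zeta_\pm}{2\lambda_j}\Big]_0^1 . \tag{5}
$$
Thus $\nabla\Gamma_v(\theta)=\nabla\Gamma_v(\theta^\circ)$ for quiet $v$. Using the Lipschitz bound at the other vertices,
$$
\|\mathbb E\nabla h_{v_0}(\theta)-\mathbb E\nabla h_{v_0}(\theta^\circ)\|\le c\|\theta-\theta^\circ\|\le c\|\theta-\theta^*\|. \tag{6}
$$

*Contraction at $\theta^\circ$.* Every vertex is quiet for $\theta^\circ$. Put $\chi_1=1$ and, for summand $j$, put $\chi_j=\zeta'_++\zeta'_-$. Block $j$ of $\mathbb E\nabla h_{v_0}(\theta^\circ)$ is $(a_j\chi_j+b_j)\mathbf e$. Here $b_j=a_{j+1}(\zeta_+-\zeta_-)$ comes from summand $j+1$, and $b_K=0$.

Equations (5) and the identity $[\frac12+t]_0^1+[\frac12-t]_0^1=1$ give two facts.

- Always, $0\le\chi_j\le1$ and $|b_j|\le ca_j$, since $|\zeta_+-\zeta_-|\le1/(2\lambda_{j+1})$.
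- If $u_j\ge ca_j$, then $\chi_j=1$, $b_j=0$ and, for $j<K$, $\chi_{j+1}=1$. Indeed, $u_j/\tau_j\ge3\lambda_j$ forces $\zeta'_+=1$ and $\zeta'_-=0$ in summand $j$. Also $u_j/\tau_{j+1}\ge3\lambda_{j+1}$ forces $\zeta_\pm=2\lambda_{j+1}$ in summand $j+1$.

Let $J=\{j:u_j<ca_j\}$ and $R^2=\sum_{j\in J}a_j^2$. Then $\|\theta-\theta^*\|\ge(1-c)R$. The vector $\mathbb E\nabla h_{v_0}(\theta^\circ)-\theta^*$ vanishes outside $J$. If $J$ is nonempty, its first element $j_0$ has $\chi_{j_0}=1$. Moreover $\sum_{j\in J,\,j>j_0}a_j^2\le a_{j_0}^2\rho^2/(1-\rho^2)$, which implies that this sum is at most $\rho^2R^2$. Hence
$$
\|\mathbb E\nabla h_{v_0}(\theta^\circ)-\theta^*\|\le(\rho+c)R\le\frac{\rho+c}{1-c}\|\theta-\theta^*\|.
$$
Together with (3) and (6), this proves Assumption 4.2.

**7) Only visited labels determine the projections.** Let $T=\{v_0,\dots,v_n\}$. Then $|T|\le N$, and $T\subset B(v)$ for every $v\in T$. Define
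$$
E_j=\operatorname{span}\{Y_{j,w}:w\in T\},\qquad
P_{j,T}=\{p:\langle p,Y_{j,w}\rangle\le\tfrac12+\eta\text{ for all }w\in T\},
$$
$$
\mathcal M_j=\Big\{u\mathbf e+\sum_{w\in T}y_w\xi_w:\ \sum_{w\in T}y_w\ge\sigma_ju\Big\}.
$$
The set $\mathcal M_j$ is a convex cone containing $E_j$. Put $R_0=4/\tau$. Call $\nu\in\mathcal H$ *faint* if $\|\nu\|\le R_0$ and its inner products with $\mathbf e$ and with every $\xi_w$ are at most $R_0\delta$ in absolute value.

Suppose $p=p^\circ+\nu$, where $p^\circ\in\mathcal M_j$, $\|p^\circ\|\le3R_0$ and $\nu$ is faint. The Gram matrix of $(\xi_w)_{w\in T}$ is at least $\frac12\mathrm{Id}$. So the coefficients of $p^\circ$ satisfy $\sum|y_w|\le3R_0\sqrt{2N}\le5NR_0$. Expanding the inner products, and using $7\sigma_j^2N^2R_0\delta\le\eta\tau$, gives
$$
\sigma_j|\langle p,\xi_w\rangle|\le\eta\tau\quad(w\notin T),\qquad
\sigma_j\sum_{w\in T}\langle p,\xi_w\rangle\ge\sigma_j^2\langle p,\mathbf e\rangle-\eta\tau . \tag{7}
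$$

*Claim.* If $x=x^\circ+\nu$ with $x^\circ\in\mathcal M_j$, $\|x^\circ\|\le R_0$ and $\nu$ faint, then $\Pi_{P_{j,v}}x=\Pi_{P_{j,T}}x$ for every $v\in T$.

Let $p=\Pi_{P_{j,T}}x$. Then $x-p\in E_j$ and $\|p\|\le\|x\|\le2R_0$, so (7) applies to $p$. Sum the constraints defining $P_{j,T}$ and use (7):
$$
(|T|+\sigma_j^2)\langle p,\mathbf e\rangle\le|T|(\tfrac12+\eta)+\eta\le\frac{|T|+1}2 .
$$
Since $\sigma_j\ge1$, this gives $\langle p,\mathbf e\rangle\le\frac12$. The first part of (7) then gives $\langle p,Y_{j,w}\rangle\le\frac12+\eta$ for $w\notin T$. Thus $p\in P_{j,v}\subset P_{j,T}$, which proves the claim.

**8) Hiding the remaining directions.** Draw a uniformly random orthogonal matrix $O$, independent of the chain and of the algorithm's random seed. Use the potentials $h_v(O^\top\theta)$. All the assumptions are preserved, with target $O\theta^*$.

With probability at least $0.99$, the trajectory avoids $V_0$. Condition on such a trajectory and on the seed. Define an *ideal oracle* by replacing every $P_{j,v}$ with $P_{j,T}$.

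The support function of $P_{j,T}$ is infinite outside the cone generated by $\{Y_{j,w}:w\in T\}$. Each ideal potential at a visited vertex therefore depends only on the projection of $O^\top\theta$ onto $E=E_1\oplus\dots\oplus E_K$, and its gradient lies in $OE$. Consequently all queries and the output of the ideal run are determined by the restriction $O|_E$.

Condition also on $O|_E$. For each of these at most $Q+1$ points $\theta$, the vector $\Pi_{E^\perp}O^\top\theta$ has a uniformly random direction in $E^\perp$. For any fixed unit vector $y$, concentration on the sphere gives
$$
\mathbb P\big(|\langle\Pi_{E^\perp}O^\top\theta,y\rangle|>\delta\|\theta\|\big)\le2e^{-(d-KN)\delta^2/2}.
$$
Take a union bound over the points and over the $K(|V|+1)$ block copies of $\mathbf e$ and the $\xi_w$. By (2), with probability at least $0.99$ none of these events occurs. Assume this from now on.

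We show that the true and ideal answers agree at every ideal query. If $\|\theta\|\ge3$, the cutoff makes them agree. Otherwise, consider summand $j$. Its arguments $x$ and $x'$ are blocks of $\pm O^\top\theta/\tau_j$. They are sums of a faint vector and a vector of norm at most $3/\tau$ in $E_{j-1}$ and $E_j$, respectively.

Let $(z,z')$ be the ideal maximizer. Its components are nonnegative combinations of the $Y_{j-1,w}$ and of the $Y_{j,w}$, with $w\in T$. Moreover,
$$
S_jY_{j-1,w}=Y_{j,w}/\lambda_j\in\mathcal M_j,\qquad S_jY_{j,w}=\mathbf e/\lambda_j+\sigma_j\xi_w\in\mathcal M_{j-1}.
$$
Both $\frac12S_jz$ and $\frac12S_jz'$ have norm at most $1/\tau$. So the claim in Step 7 applies to both projections in (4), and $(z,z')$ is also the true maximizer.

The values agree as well. Each of $z,z'$ is a normal vector at the common projection point, so the true and ideal support functions both equal its inner product with that point. By induction over the queries, the two runs coincide.

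**9) Conclusion.** Suppose that $\|\hat\theta-O\theta^*\|\le\varepsilon\le a_K/3$, and let $p$ be block $K$ of $O^\top\hat\theta$. By Step 8, $p$ is a vector of $E_K$ of norm at most $3$ plus a faint vector. Hence (7) applies. We have $\langle p,\mathbf e\rangle\ge2a_K/3$, and
$$
\sum_{w\in T}\langle p,\xi_w\rangle=\Big\langle p-a_K\mathbf e,\sum_{w\in T}\xi_w\Big\rangle\le\frac{a_K}3\sqrt{2N}.
$$
Since $\eta\tau\le a_K/3$, inequality (7) gives
$$
\sigma_K\frac{a_K}3\sqrt{2N}\ \ge\ \sigma_K^2\frac{2a_K}3-\eta\tau\ \ge\ \sigma_K^2\frac{a_K}3 .
$$
This contradicts $\sigma_K^2>2N$. The algorithm therefore fails with probability at least $0.98$ on average over $O$, and hence for some fixed $O$. ∎
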